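# Exploration is Superpolynomially Harder than Prediction: Separating Reward-Directed RL from Regression under LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Moitra and Rohatgi showed, under a high-noise *Learning Parities with Noise* (LPN) assumption, that reward-free exploration in block MDPs can be harder than the associated regression problem. Their gap is a polynomial factor, and they asked whether regression can take polynomial time while reinforcement learning (RL) is cryptographically hard. We show that it can, under the same assumption. We construct one family of block MDPs in which realizable regression takes polynomial time and the optimal value is nearly 1, yet no polynomial-time agent finds any reward with inverse-polynomial probability. The separation therefore covers reward-directed RL as well. It also follows from exponential hardness of *Learning with Errors* (LWE). The main idea is to split the information needed for regression into a part uncorrelated with the past of a trajectory and a part uncorrelated with its future, and to encode the two parts in computationally incompatible ways.

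## 1 Introduction

Most RL algorithms for large observation spaces are built around a regression subroutine. It is natural to hope that a fast regression algorithm yields a fast RL algorithm, perhaps with polynomial overhead. Golowich, Moitra and Rohatgi [GMR24] proved that some overhead is unavoidable. Their theorem leaves open that the cost of RL is always at most quadratic in the cost of regression. We rule out every polynomial relationship.

### 1.1 Background: regression and exploration in block MDPs

A *block MDP* [DKJ+19] consists of a small latent MDP and an emission distribution for each latent state. The agent sees only emissions. An unknown decoder $\phi$, from a known class $\Phi$, maps each emission to the state that produced it. In *realizable regression*, one receives emissions together with noisy labels that depend only on the latent state, and must predict the mean label.

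The main theorem of [GMR24] assumes that LPN in dimension $n$ with bias $2^{-n/\log\log n}$ cannot be solved in time $2^{O(n/\log\log n)}$. For each polynomial, it gives a family in which reward-free RL is more costly than regression by that polynomial factor in the size parameters. Section 5.5 of that paper raises the following two questions, among others.

**Question 1.1.** Can regression take polynomial time while RL is cryptographically hard? Is there a separation for reward-directed RL?

### 1.2 Main result: a superpolynomial separation

We answer both questions affirmatively.

**Theorem 1.2** (Informal version of Theorem 5.3). *Under the assumption of [GMR24], there is a block MDP family with horizon $H$, two actions, $9H$ latent states and emissions of length $\ell$, such that:*

- *realizable regression to accuracy $2^{-H^{0.9}}$ takes time $\mathrm{poly}(\ell)$;*
- *the optimal value is at least $1-1/H$, but no $\mathrm{poly}(\ell)$-time agent observes a nonzero reward with probability $1/\mathrm{poly}(\ell)$.*

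| | [GMR24] | Theorem 1.2 |
|---|---|---|
| Regression time | not shown to be polynomial | polynomial |
| Lower bound for RL | a polynomial factor above regression | superpolynomial |
| RL objective | reward-free | reward-directed and reward-free |
| Other limits on the RL algorithm | samples, output size, program size | none |

The same conclusion follows from either of two more familiar assumptions (Proposition 4.2): hardness of constant-noise LPN with $n^2$ samples, or near-exponential hardness of LWE. If LWE requires time $2^{\Omega(n)}$, then regression takes time $2^{O(H\log\log H/\log H)}$, while RL requires time $2^{\Omega(H)}$.

Assuming only that constant-noise LPN has no polynomial-time algorithm, we still obtain a nearly quadratic gap for reward-directed RL (Theorem 8.1).

### 1.3 Discussion: what remains open

As in [GMR24], the regression covariates must be a mixture of emission distributions. We do not obtain distribution-free regression. The accuracy $2^{-H^{0.9}}$ is smaller than every inverse polynomial in the size of the latent MDP and in $\log|\Phi|$, but it is not as small as $1/\ell$.

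### Outline of the paper

Section 2 explains the proof and Section 3 reviews related work. Section 4 gives definitions and tools. Section 5 presents the construction and deduces the main theorem from the results of Sections 6 and 7. Section 8 treats polynomially hard LPN. Appendix A relates the hardness assumptions.

## 2 Technical overview

Each emission contains an encryption of the latent state under a secret $s$. It also contains a *hint*: a noisy linear equation in $s$ whose bias depends on the state. Labels correlated with the state turn hints into equations with nonzero bias, from which a regression algorithm can find $s$.

**The obstacle.** An RL agent has no labels, but it can add together two hints from one episode. If the hints have the same form and correlated biases, this roughly squares the bias and leaves the problem otherwise unchanged. One then expects at most a quadratic gap.

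**Two kinds of hints.** We use two easy problems whose sum is hard.

- A *dense* hint has a uniform coefficient vector and inverse-polynomial bias. The BKW algorithm [BKW03] solves such equations in time $2^{O(n/\log n)}$.
- A *sparse* hint involves one coordinate of $s$ and has tiny bias $\delta$. Averaging solves such equations in time about $\delta^{-2}$.

The sum of a dense hint and a sparse hint has a uniform coefficient vector and tiny bias. It is therefore a high-noise LPN sample. We want every correlation among the hints of an episode to involve both kinds.

**Forward and backward tests.** This seems to conflict with a long horizon, since many steps must use the same kind of hint and their states are correlated. We give each state an *entry* symbol and an *exit* symbol, the second being a slightly noisy copy of the first.

Dense hints report functions of the state that have mean zero given the entry symbol. These are uncorrelated with the past. Sparse hints report functions that have mean zero given the exit symbol. These are uncorrelated with the future. A product of functions of a single kind therefore has mean zero. Yet the two kinds together, along with the constants, span all functions of the state, which is what regression needs.

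**Simulating an agent.** For a fixed action sequence, we write the law of an episode as a mixture indexed by sets of hints. Components with both kinds are sampled using one high-noise equation. In components with one kind, the hints are uniform, and we define the latent trajectory implicitly as a function of $s$. Adaptive agents are handled by guessing their actions and rewinding. For an agent with running time $T$, only the first $O(\log T)$ actions of each episode need to be guessed.

## 3 Related work

**RL versus regression.** The closest work is [GMR24]. From it we take the comparison of two LPN noise levels, the pairing of a hint with an LPN-based ciphertext [GRS08], and the use of latent dynamics in which all fixed action sequences give the same state distributions. Our latent MDP is a noisy version of the lock in their oracle lower bound. That bound covers reward-directed RL, but regression is itself hard in their family, so it does not separate the two running times.

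Rohatgi and Foster [RF25] show, under a regularity condition, that regression on *pairs* of emissions is a minimal oracle for reward-free episodic RL. They also show that ordinary regression suffices when resets are allowed. These results concern oracle reductions.

**LPN and LWE.** We use the BKW algorithm, Lyubashevsky's sample amplification [Lyu05], and the coordinate-guessing reduction from search to decision [BFKL93, Reg09]. Encrypting a function of the secret by shifting the coefficient vector is due to [ACPS09], and Lemma 4.3(b) is a relative of the linearization lemma in [GMR24]. Exponential hardness of LWE is also assumed in, for example, [BBTV25, Var26]. The subexponential algorithms of [KF15, LV26] need secrets or errors of size $n^{o(1)}$, and do not apply to the parameters used here.

**Other tools.** Forward and backward martingale differences are classical tools for reversible Markov chains. Guessing and rewinding is familiar from zero-knowledge simulation [GMW91].

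## 4 Preliminaries

Logarithms are in base two, and $n$ is sufficiently large throughout. An algorithm *solves* a problem if it does so for all sufficiently large $n$.

### 4.1 Computational problems

We use the model of [GMR24]. An episode has $H$ steps. At step $h$ the environment draws an emission $x_h$ that depends only on the latent state. The agent then chooses an action and observes a reward. Each emission determines its step and its latent state.

In *realizable regression with accuracy $\epsilon$*, we fix an MDP in the family, a step $h$, a distribution $d$ over the states of step $h$, and a function $f$ from those states to $[0,1]$. An example $(x,y)$ is produced by drawing $z\sim d$, an emission $x$ of $z$, and independently $y\sim\mathrm{Ber}(f(z))$. With probability at least $2/3$, the algorithm must output a circuit $\mathcal R$ with $\mathbb E(\mathcal R(x)-f(z))^2\le\epsilon$. It is *proper* if $\mathcal R=g\circ\phi$ for some $\phi\in\Phi$ and some function $g$.

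*Reward-directed RL* asks for a policy with large expected reward. *Reward-free RL* asks for an *$(\alpha,1/4)$-policy cover*. This is a set of policies such that a uniformly random member visits each state with probability at least $\alpha(p^\star-1/4)$, where $p^\star$ is the largest probability with which any policy visits that state. Policies are output as circuits.

### 4.2 Noisy linear equations

Let $q\ge2$ be a power of two and let $G=\mathbb Z_q^n\times\mathbb Z_q$. For a secret $s\in\mathbb Z_q^n$ and $w=(u,v)\in G$, put
$$t_s(w)=\langle u,s\rangle+v,\qquad c_s(w)=\cos(2\pi t_s(w)/q).$$
Let $U$ be uniform on $G$, and let $V$ be uniform on $\{0,e_1,\dots,e_n\}\times\mathbb Z_q$. The function $c_s$ has mean zero under both.

For $\beta\in[-1,1]$, let $U_s(\beta)$ and $V_s(\beta)$ have density $1+\beta c_s$ with respect to $U$ and $V$, respectively. We call $\beta$ the *bias*. Mixing such distributions averages their biases. For $q=2$, the distribution $U_s(\beta)$ is LPN with noise rate $(1-\beta)/2$. Larger $q$ is needed only for LWE.

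Call $(q,\delta)=(q(n),\delta(n))$ *admissible* if $q$ and $1/\delta$ are efficiently computable powers of two and
$$q^{n/\log n}\le 1/\delta\le 2^{o(n)}.$$

**Assumption 4.1.** For some admissible $(q,\delta)$, no $\mathrm{poly}(1/\delta)$-time algorithm recovers every $s$ with probability $2/3$ from independent draws of $U_s(\delta)$.

**Proposition 4.2.** *Each of the following implies Assumption 4.1. In each, the required success probability is $1/2$.*

1. *(The assumption of [GMR24].) LPN with noise rate $1/2-2^{-n/\log\log n}$ cannot be solved in time $2^{O(n/\log\log n)}$.*
2. *For some constant noise rate $\eta\in(0,1/2)$, LPN with $n^2$ samples cannot be solved in time $2^{O(n/\log n)}$.*
3. *For some power-of-two modulus $Q\in[n,\mathrm{poly}(n)]$ and Gaussian error parameter $\sigma\le\sqrt n\log n$, search LWE cannot be solved in time $2^{O(n\log\log n/\log n)}$.*

The proof is in Appendix A. The best running time we know for the second problem is $2^{O(n/\log\log n)}$ [Lyu05]. For the third it is $2^{O(n)}$ when $\sigma>2\sqrt n$, which is the regime of Regev's worst-case reduction [Reg09].

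### 4.3 Technical lemmas and algorithms

**Lemma 4.3.** *Without knowing $s$ or $\beta$, one can efficiently convert a draw from $U_s(\beta)$ into a draw from either of the following:*

*(a) $U_s\big(\beta\theta\prod_{i=1}^j c_s(w_i)\big)$, for given $\theta\in[-1,1]$ and $w_1,\dots,w_j\in G$;*

*(b) $U_s\big(\beta\, g(t_s(w^\star))/q\big)$, for given $g:\mathbb Z_q\to[0,1]$ and $w^\star\in G$.*

*Part (a) with $j=0$ also holds for $V_s(\beta)$.*

*Proof.* Adding $(0,q/2)$ negates the bias. Doing so with probability $(1-\theta)/2$ therefore multiplies the bias by $\theta$. Adding $\pm w_i$ with a uniform sign multiplies it by $c_s(w_i)$, since
$$c_s(w+w_i)+c_s(w-w_i)=2c_s(w)c_s(w_i).$$
This proves (a). For (b), draw $a,t\in\mathbb Z_q$ uniformly and apply (a) with $\theta=g(t)$ and $w_1=a\cdot(w^\star-(0,t))$. Averaging $c_s(w_1)$ over $a$ gives $\mathbf 1[t_s(w^\star)=t]$, and averaging over $t$ gives the claim. ∎

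**Lemma 4.4.** *Without knowing $\beta$, one can recover $s$ with probability $0.99$:*

*(a) from $U_s(\beta)$ in time $q^{O(n/\log n)}$, if $|\beta|\ge2^{-2n^{0.9}}$;*

*(b) from $V_s(\beta)$ in time $\beta_0^{-2}\,\mathrm{poly}(n,q)$, given $\beta_0$ with $|\beta|\ge\beta_0\ge2^{-n}$.*

*Proof.* Part (a) is the BKW algorithm, which we recall for general $q$. In a draw $(u,v)$, the vector $u$ is uniform and independent of the noise $t_s(u,v)$. Moreover $\mathbb E\,e^{2\pi i t_s/q}=\beta'$, where $\beta'=\beta$ if $q=2$ and $\beta'=\beta/2$ otherwise.

To find $s_j$, split the other coordinates into $a=\lceil(\log n)/20\rceil$ blocks. Each block takes at most $B=q^{\lceil n/a\rceil}$ values. For each block in turn, form as many disjoint pairs of samples agreeing on that block as possible, and keep only their differences. From $M$ samples, at least $M/2^a-B$ survive.

The pairing ignores the noise and coordinate $j$. The survivors are therefore independent and have the form $(u_je_j,v)$, with $u_j$ uniform. The noise of each is a signed sum of $2^a$ independent original noises. Hence, for $g\in\mathbb Z_q$,
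$$\mathbb E\cos\big(2\pi(u_jg+v)/q\big)=(\beta')^{2^a}\,\mathbf 1[g=s_j].$$
Since $(\beta')^{2^a}\ge2^{-O(n^{0.95})}$, Hoeffding's inequality identifies all coordinates within the stated time.

For (b), estimate the probability of each $v$ given each $u$ to accuracy $\beta_0/q^3$. The probability of $v=0$ given $u=0$ is $(1+\beta)/q$, which reveals the sign of $\beta$. After shifting $v$ by $q/2$ if necessary, we may assume $\beta>0$. Given $u=e_j$, the most likely value is then $v=-s_j$, by a margin of $\beta(1-\cos(2\pi/q))/q\ge8\beta_0/q^3$. ∎

## 5 The noisy lock construction

Fix admissible $(q,\delta)$. Set $H=n$, $\gamma=n^{-2}$, $\rho=1/(2n)$ and $\Sigma=\{0,1,\bot\}$. For $h\in[H]$, define a distribution $\nu_h$ and a Markov kernel $R_h$ on $\Sigma$ by
$$\nu_h(0)=\nu_h(1)=2^{-h},\qquad \nu_h(\bot)=1-2^{1-h},\qquad R_h(b,b')=(1-\gamma)\mathbf 1[b=b']+\gamma\nu_h(b').$$

**Latent MDP.** A state at step $h$ is a pair $z_h=(p_h,p'_h)\in\Sigma^2$ of entry and exit symbols. The actions are $0$ and $1$.

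- The first entry symbol is a uniform bit.
- At each step, $p'_h\sim R_h(p_h,\cdot)$.
- If $a_h=p'_h$, then $p_{h+1}$ is a fresh uniform bit. Otherwise $p_{h+1}=\bot$.
- The reward is $1$ at step $H$ if $p'_H\ne\bot$. All other rewards are $0$.

**Tests.** Each step has nine *forward* tests and three *backward* tests. For $b,b'\in\Sigma$, they are
$$\psi^{\rightarrow}_{h,b,b'}(p,p')=\mathbf 1[p=b]\big(\mathbf 1[p'=b']-R_h(b,b')\big),\qquad \psi^{\leftarrow}_{h,b}(p,p')=\mathbf 1[p=b]-R_h(p',b).$$
We write $\psi_{h,\tau}$ for these twelve functions. They take values in $[-1,1]$. A forward test has base measure $B_\tau=U$ and amplitude $\lambda_\tau=\rho$. A backward test has $B_\tau=V$ and $\lambda_\tau=\rho\delta$.

**Emissions.** Given the secret $s$, state $z$ at step $h$ emits $x=(h,\tau,w,\mathsf{ct})$, drawn as follows.

1. The test index $\tau$ is uniform.
2. The hint $w$ has density $1+\lambda_\tau\psi_{h,\tau}(z)\,c_s(w)$ with respect to $B_\tau$.
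3. Independently, the ciphertext $\mathsf{ct}$ has one block for each $z'\in\Sigma^2$. That block consists of $m=8nq^4/\delta^2$ independent draws from $U_s(\delta\,\mathbf 1[z'=z]/q)$.

Call this environment $\widetilde M_s$. The decoder $\phi_s$ returns $h$ and the index of the block containing the most draws with $t_s=0$, breaking ties in a fixed order.

A draw has $t_s=0$ with probability $1/q+\delta/q^2$ in the correct block, and with probability $1/q$ in the others. By Hoeffding's inequality, decoding fails with probability at most $9e^{-4n}\le2^{-4n}$. Let $M_s$ be the block MDP obtained by conditioning each ciphertext on decoding correctly. The conditioning does not affect the hints.

Our family is $\mathcal M=\{M_s\}$, with decoder class $\Phi=\{\phi_s\}$. Admissibility gives $q=n^{o(1)}$. Thus $\log|\Phi|\le n\log n$, and the emission length is $\ell=\delta^{-2-o(1)}$. Given $s$, decoding takes time $\mathrm{poly}(\ell)$.

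The next two lemmas contain all that we need about the tests.

**Lemma 5.1** (Tests of one kind are uncorrelated). *Under any fixed action sequence, $p_h$ and $p'_h$ have law $\nu_h$. If $S\subseteq[H]$ is nonempty and the tests $(\tau_h)_{h\in S}$ are all forward or all backward, then*
$$\mathbb E\prod_{h\in S}\psi_{h,\tau_h}(z_h)=0.$$

*Proof.* The kernel $R_h$ preserves $\nu_h$. Also, a fixed action equals $p'_h\sim\nu_h$ with probability $2^{-h}$. The first claim follows by induction.

For forward tests, take $h=\max S$. Its factor has mean zero given $z_1,\dots,z_{h-1}$ and $p_h$, and these determine all the other factors.

For backward tests, take $h=\min S$. Since $\nu_h(b)R_h(b,b')$ is symmetric in $b$ and $b'$, we have $\Pr[p_h=b\mid p'_h]=R_h(p'_h,b)$. Later states are independent of $p_h$ given $p'_h$. So the factor at $h$ has mean zero given $p'_h,z_{h+1},\dots,z_H$, and these determine all the other factors. ∎

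**Lemma 5.2** (The tests detect every signal). *Let $\mu$ be a signed measure on $\Sigma^2$ with total mass zero. For each $h$, some test satisfies $|\mu(\psi_{h,\tau})|\ge\gamma\|\mu\|_1/21$.*

*Proof.* Let $\eta=\max_\tau|\mu(\psi_{h,\tau})|$. Let $\mu_1$ and $\mu_2$ be the entry and exit marginals of $\mu$, both of which have total mass zero. The forward tests give
$$|\mu(b,b')-\mu_1(b)R_h(b,b')|\le\eta.\tag{1}$$
Summing over $b$ yields $\|\mu_2-(1-\gamma)\mu_1\|_\infty\le3\eta$. The backward tests give $\|\mu_1-(1-\gamma)\mu_2\|_\infty\le\eta$. Hence
$$\|\mu_1\|_\infty\le4\eta+(1-\gamma)\|\mu_1\|_\infty,$$
so $\|\mu_1\|_\infty\le4\eta/\gamma$. By (1), $\|\mu\|_1\le\|\mu_1\|_1+9\eta\le21\eta/\gamma$. ∎

We can now state the main theorem.

**Theorem 5.3.** *Suppose Assumption 4.1 holds, and build $\mathcal M$ from its parameters. Then:*

1. *There is a proper realizable regression algorithm for $\mathcal M$ with accuracy $2^{-n^{0.9}}$ and running time $\mathrm{poly}(\ell)$.*
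2. *For every constant $C$ and every agent running in time $\ell^C$, there are infinitely many $n$ for which the agent observes a nonzero reward with probability less than $\ell^{-C}$. The probability is over a uniform $s$ and the interaction with $M_s$.*
3. *Every $M_s$ has optimal value at least $1-1/n$. For no constant $C$ does a $\mathrm{poly}(\ell)$-time algorithm find, with probability $1/2$, a policy of value at least $\ell^{-C}$ or an $(\ell^{-C},1/4)$-policy cover.*

*Proof.* Part 1 is Lemma 6.1.

If part 2 fails, apply Lemma 7.1 with $T=N=1/\alpha=\ell^C$. This is allowed because $\ell=2^{o(n)}$. It recovers $s$ in time $\mathrm{poly}(1/\delta)$ for all large $n$, contradicting Assumption 4.1.

For part 3, consider the policy that decodes and plays $a_h=p'_h$ whenever this symbol is a bit. It earns the reward with probability at least $(1-\gamma)^n\ge1-1/n$. It ends in the rewarded state $(0,0)$ with probability at least $(1-\gamma)^n/2\ge3/8$. A random member of an $(\ell^{-C},1/4)$-policy cover therefore earns a reward with probability at least $\ell^{-C}/8$. So either kind of output, executed for one more episode, would contradict part 2. ∎

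**Remark 5.4.** Suppose the LWE problem in Proposition 4.2 cannot be solved in time $2^{cn}$, for some $c>0$. The reduction in Appendix A has $\ell=2^{O(n\log\log n/\log n)}$ and polynomial overhead per sample. Lemma 7.1 then rules out agents with $T=1/\alpha=2^{c'n}$, for some $c'>0$. Thus RL requires time
$$2^{\Omega(H)}=\ell^{\,\Omega(\log\log\ell/\log\log\log\ell)}.$$

## 6 Reducing regression to low-noise LPN

The regression algorithm tries all twelve tests. Each forward test gives a low-noise instance, and each backward test gives an instance that can be solved by averaging.

**Lemma 6.1.** *Proper realizable regression for $\mathcal M$ with accuracy $\epsilon=2^{-n^{0.9}}$ takes time $\mathrm{poly}(\ell)$.*

*Proof.* Let $h,d,f$ specify the instance. Put $\bar f=\mathbb E_df$ and $\mu(z)=d(z)(f(z)-\bar f)$, so that $\mu$ has total mass zero.

**Algorithm.** For each test $\tau$, generate independent samples as follows. Take two fresh examples $(x,y)$ and $(x',y')$. If $x$ has test index $\tau$, apply Lemma 4.3(a) to its hint with $\theta=y-y'$ and $j=0$. Otherwise output a fresh draw from $B_\tau$.

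Run the appropriate algorithm of Lemma 4.4 on these samples, taking $\beta_0=\lambda_\tau\gamma\epsilon/1008$ in case (b). This gives a candidate secret $\hat s_\tau$.

Consider all predictors $g\circ\phi_{\hat s_\tau}$, where $g$ maps $\Sigma^2$ to a grid in $[0,1]$ with $O(1/\epsilon)$ points and spacing at most $\epsilon/4$. Output the one with the least empirical squared loss on $O(\epsilon^{-2}\log(2/\epsilon))$ fresh examples.

**Analysis.** Given the state $z$ of $x$, its hint and test index are independent of $y$ and $y'$. The generated samples therefore have base measure $B_\tau$ and bias
$$\frac{\lambda_\tau}{12}\,\mathbb E\big[(y-y')\psi_{h,\tau}(z)\big]=\frac{\lambda_\tau}{12}\,\mu(\psi_{h,\tau}).$$

If $\mathrm{Var}_d(f)\le\epsilon/4$, some constant predictor in our class has error at most $\epsilon/2$.

Otherwise $\|\mu\|_1\ge\mathrm{Var}_d(f)>\epsilon/4$. By Lemma 5.2, some test gives bias at least $\lambda_\tau\gamma\epsilon/1008$ in absolute value. This bound is at least $2^{-2n^{0.9}}$ for a forward test, and at least $\delta^2$ for a backward test. By Lemma 4.4, $\hat s_\tau=s$ with probability $0.99$. Rounding $f$ to the grid then gives a predictor with error at most $\epsilon/2$.

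There are $O(\epsilon^{-9})$ predictors. With probability $0.99$, all their empirical losses are within $\epsilon/4$ of their expectations, and then the output has error at most $\epsilon$. The running time is $\mathrm{poly}(\ell,\,q^{n/\log n},\,1/\delta,\,1/\epsilon)$, which is $\mathrm{poly}(\ell)$ by admissibility. ∎

## 7 Reducing high-noise LPN to reward-directed RL

**Lemma 7.1.** *Suppose an agent runs in time $T$, uses at most $N\le T$ episodes, and observes a nonzero reward in $M_s$ with probability at least $\alpha$ for uniform $s$. If $N/\alpha\le2^{n/2}$, then every $s$ can be recovered from $U_s(\delta)$ with probability $2/3$ in time $\mathrm{poly}(T,1/\alpha,\ell)$.*

We enforce the agent's time bound on all inputs, and pad with default actions so that it plays exactly $N$ complete episodes. Set
$$k=\lceil\log(16N/\alpha)\rceil<H.$$
Let $E_k$ be $\widetilde M_s$ with two changes: every reward is reported as $0$, and every action after step $k$ is replaced by $0$. Call an episode *deep* if $p'_h\ne\bot$ for some $h>k$. The main ingredient is the following lemma, proved in Sections 7.1 and 7.2.

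**Lemma 7.2.** *Fix the agent's coins and its configuration at the start of an episode. Given draws from $U_s(\delta)$, its next episode with $E_k$ can be simulated exactly in expected time $2^k\,\mathrm{poly}(T,\ell)$. The same time bound holds if the draws come from $U$.*

*Proof of Lemma 7.1.*

**A deep episode is likely.** Interactions with $M_s$ and $\widetilde M_s$ differ in total variation by at most $Nn2^{-4n}\le\alpha/2$. The action has no effect when $p'_h=\bot$, and a rewarded episode is deep. So $\widetilde M_s$ and $E_k$ can be coupled to agree until an episode first becomes deep. Consequently, for uniform $s$ and uniform $i\in[N]$, episode $i$ with $E_k$ is deep with probability at least $\alpha/(2N)$.

**A distinguisher.** We are given draws from either $U_s(\delta)$ or $U$. Choose a uniform $s'$ and replace every draw $(u,v)$ by $(u,v-\langle u,s'\rangle)$. This preserves $U$, and it turns $U_s(\delta)$ into $U_{s+s'}(\delta)$. We may therefore take the secret to be uniform.

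Choose $i\in[N]$ uniformly and simulate $i-1$ episodes using Lemma 7.2. Then run a *probe episode*, in which we sample the latent states ourselves, following the dynamics of $E_k$ and the agent's actions. We generate ciphertexts by Lemma 4.3(a), and draw uniform test indices and hints from their base measures. Accept if the probe episode is deep.

Suppose the draws come from $U_s(\delta)$. A true episode, including its latent states, then has density
$$\prod_{h}\big(1+\lambda_{\tau_h}\psi_{h,\tau_h}(z_h)c_s(w_h)\big)\le(1+\rho)^n\le2$$
with respect to a probe episode. We therefore accept with probability at least $\alpha/(4N)$.

Suppose instead that the draws come from $U$. The probe emissions, and hence the actions, are then independent of the randomness driving the latent transitions. By Lemma 5.1, we accept with probability at most
$$\sum_{h>k}2^{1-h}\le2^{1-k}\le\alpha/(8N).$$

**Recovering the secret.** For $j\in[n]$ and $g\in\mathbb Z_q$, transform each draw by
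$$(u,v)\mapsto(u+re_j,\ v-rg),$$
with a fresh uniform $r\in\mathbb Z_q$. This shifts $t_s$ by $r(s_j-g)$. If $g=s_j$, the law $U_s(\delta)$ is unchanged. Otherwise the shift is uniform on a nontrivial subgroup of $\mathbb Z_q$, so the cosine averages to zero and the law becomes $U$.

Running the distinguisher $O((N/\alpha)^2\log(nq))$ times for each pair $(j,g)$ therefore finds $s$ with probability $0.99$. The expected time is $\mathrm{poly}(T,1/\alpha,\ell)$. By Markov's inequality, we may stop at a constant multiple of this bound. ∎

### 7.1 From fixed actions to adaptive agents

It suffices to handle fixed action sequences. We write $\omega=(z_1,\dots,z_H)$ for the latent trajectory.

**Lemma 7.3.** *There is a sampler that takes an action sequence $\bar a\in\{0,1\}^H$ and draws from $U_s(\delta)$, runs in expected time $\mathrm{poly}(\ell)$, and outputs emissions $x_{1:H}$. There is a latent trajectory $\omega$, determined by $s$ and the sampler's coins, such that $(\omega,x_{1:H})$ has the law $\mathbb P_{\bar a}$ of an episode of $\widetilde M_s$ under $\bar a$. If the draws come from $U$, the same time bound holds and the output law does not depend on $\bar a$.*

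*Proof of Lemma 7.2.* Choose $k$ uniform actions and extend them by zeros to a sequence $\bar a$. Draw $x_{1:H}$ by Lemma 7.3 and feed these emissions to the agent, with zero rewards. Keep the result if the agent's first $k$ actions agree with $\bar a$. Otherwise restore its configuration and try again.

Let $\bar a(x)$ denote the agent's first $k$ actions on $x=x_{1:H}$, extended by zeros. In a true episode with $E_k$, the probability of $(\omega,x)$ is $\mathbb P_{\bar a(x)}(\omega,x)$, since both quantities are the same product of transition and emission probabilities. One trial produces and keeps $(\omega,x)$ with probability $2^{-k}\,\mathbb P_{\bar a(x)}(\omega,x)$. Hence a trial succeeds with probability $2^{-k}$, and a successful trial has the correct law.

If the draws come from $U$, then $x$ is independent of $\bar a$. A trial again succeeds with probability $2^{-k}$. ∎

### 7.2 Simulating a fixed action sequence

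*Proof of Lemma 7.3.* Draw the test indices $\tau_1,\dots,\tau_H$ and condition on them. Let $P$ be the law of $\omega$ under $\bar a$, and let $B=\prod_hB_{\tau_h}$. Both can be sampled without knowing $s$.

For nonempty $S\subseteq[H]$, let $j(S)$ be the number of backward tests in $S$, and put
$$\psi_S(\omega)=\prod_{h\in S}\psi_{h,\tau_h}(z_h),\qquad F_S(\omega,w)=1+\delta^{j(S)}\,\psi_S(\omega)\prod_{h\in S}c_s(w_h).$$
Each $F_S$ is a probability density with respect to $P\times B$. The joint density of the states and hints in $\widetilde M_s$ is
$$\prod_{h=1}^H\big(1+\lambda_{\tau_h}\psi_{h,\tau_h}(z_h)c_s(w_h)\big)=\big(2-(1+\rho)^H\big)+\sum_{S\ne\emptyset}\rho^{|S|}F_S(\omega,w).\tag{2}$$
The weights on the right are nonnegative and sum to one. Choose a component by drawing $|S|$ and then a uniform set of that size, with $S=\emptyset$ standing for the constant term. There are three cases. Every use of Lemma 4.3 below consumes a fresh input draw.

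**Case 1: $S$ is empty.** Draw $(\omega,w)\sim P\times B$. The states are known, so Lemma 4.3(a) produces the ciphertexts.

**Case 2: $S$ contains both kinds of tests.** Pick $h_0\in S$ whose test is forward. Draw $\omega\sim P$, and draw $w_h\sim B_{\tau_h}$ for each $h\ne h_0$. This is their marginal law under $F_S$, because $c_s(w_{h_0})$ has mean zero under $U$. The required conditional law of $w_{h_0}$ is
$$U_s\Big(\delta\,\theta\prod_{h\in S\setminus\{h_0\}}c_s(w_h)\Big),\qquad \theta=\delta^{j(S)-1}\psi_S(\omega).$$
Since $j(S)\ge1$, we have $|\theta|\le1$, and Lemma 4.3(a) samples this law. Produce the ciphertexts as in Case 1.

**Case 3: $S$ is nonempty and contains one kind of test.** Draw $w\sim B$ and uniform signs $(\xi_h)_{h\in S}$, and put $w^\star=\sum_{h\in S}\xi_hw_h$. The product formula for cosines gives
$$\mathbb E_\xi\,c_s(w^\star)=\prod_{h\in S}c_s(w_h).\tag{3}$$

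By Lemma 5.1, $\mathbb E_P\psi_S=0$. So for each $t\in\mathbb Z_q$, the function
$$1+\delta^{j(S)}\psi_S(\omega)\cos(2\pi t/q)$$
is a probability density with respect to $P$, and it is bounded by $2$. For every $t$, draw a trajectory $\omega^t$ from this density by rejection sampling.

Define $\omega=\omega^{t_s(w^\star)}$. By (3), the pair $(\omega,w)$ has density $F_S$. The sampler cannot compute $\omega$, but it can encrypt it. To generate each draw in block $z'$ at step $h$, apply Lemma 4.3(b) with $w^\star$ and
$$g(t)=\mathbf 1[\,\omega^t\text{ has state }z'\text{ at step }h\,].$$
The resulting draws are conditionally independent and have bias $\delta\,\mathbf 1[z_h=z']/q$, as required.

By (2), the output has the correct law, and each case takes expected time $\mathrm{poly}(\ell)$. If the input draws come from $U$, every output of Lemma 4.3 is an independent uniform element of $G$. The hints then have law $B$ and the ciphertexts are uniform, whatever $\bar a$ is. ∎

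## 8 A separation from polynomially hard LPN

**Theorem 8.1.** *Suppose that search LPN with some constant noise rate has no polynomial-time algorithm. There is a constant $c_0$ such that, for every integer $D\ge2$, some block MDP family with the latent MDP of Section 5 and emissions of length $O(n^2)$ has the following properties.*

1. *Realizable regression to accuracy $\epsilon\ge2^{-n/2}$ takes time $O\big(n^{2D}(n/\epsilon)^{c_0}\big)$.*
2. *No polynomial-time agent using at most $n^{4D-5}$ episodes observes a nonzero reward with probability $1/4$.*

For any fixed inverse-polynomial accuracy, the ratio of the two exponents tends to $2$ as $D$ grows.

*Proof.* Take $q=2$, and let $\delta$ be a constant power of $1/2$ for which recovering $s$ from $U_s(\delta)$ is hard. Modify the construction so that all twelve tests have base measure $V$ and amplitude $\lambda=n^{-D}$. The proof of Lemma 6.1 now uses only Lemma 4.4(b), and gives part 1.

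For part 2, replace the left side of (2) by its first-order part,
$$(1-n\lambda)+\sum_{h=1}^H\lambda\big(1+\psi_{h,\tau_h}(z_h)c_s(w_h)\big).$$
Cases 1 and 3 of Lemma 7.3 sample this mixture, with the factor $\delta^{j(S)}$ omitted. It differs pointwise from the true density by at most $(1+\lambda)^n-1-n\lambda\le n^2\lambda^2$. The true density is at least $1/2$.

After rewinding, a simulated episode (including its latent states) therefore has density $1\pm O(n^2\lambda^2)$ with respect to a true episode with $E_k$. This holds for every configuration of the agent. Bounding KL divergence by $\chi^2$-divergence, each episode contributes $O(n^4\lambda^4)$. Over $N=n^{4D-5}$ episodes the total is $O(1/n)$, so the total variation error is $o(1)$ by Pinsker's inequality.

Now suppose an agent violates part 2, and follow the proof of Lemma 7.1 with $\alpha=1/4$. The simulated process has a deep episode with probability at least $1/4-o(1)\ge\alpha/2$. A simulated episode has density at most $(1+\lambda)^n(1+o(1))\le2$ with respect to a probe episode. The analysis for draws from $U$ is unchanged. The same reduction therefore recovers $s$ in polynomial time, a contradiction. ∎

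## Appendix A. Proof of Proposition 4.2

In each case we choose admissible parameters and show how to use a $\mathrm{poly}(1/\delta)$-time algorithm that recovers $s$ from $U_s(\delta)$. By Lemma 4.3(a), any known bias larger than $\delta$ can be lowered to $\delta$.

**1. High-noise LPN.** Take $q=2$ and $\delta=2^{-\lceil n/\log\log n\rceil}$. The given samples have bias $2^{1-n/\log\log n}\ge\delta$, so the algorithm applies.

**2. LPN with few samples.** This is the argument of [Lyu05]. Put $r=\lceil8n/\log n\rceil$ and $q=2$. Let $\delta$ be the largest power of $1/2$ that is at most $((1-2\eta)/2)^r$. These parameters are admissible, and $1/\delta=2^{O(n/\log n)}$.

Let the $n^2$ samples have coefficient vectors $u_i$ and noise bits $t_i$. For $\xi\in\mathbb Z_2^n$ and $b\in\mathbb Z_2$, put
$$A(\xi,b)=n^{-2}\sum_i(-1)^{\langle\xi,u_i\rangle+bt_i}.$$
By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:
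$$\theta:=A(0,1)\ge(1-2\eta)/2,\qquad |A(\xi,b)|\le2/\sqrt n\quad\text{for all }\xi\ne0\text{ and all }b.$$

Fix such samples, and add together $r$ of them, chosen independently with replacement. The joint law of the resulting coefficient vector and noise bit has Fourier coefficients $A(\xi,b)^r$. Those with $\xi\ne0$ are at most $2^{-3n}$ in magnitude. The sum is therefore within total variation distance $2^{-2n}$ of $U_s(\theta^r)$, and we can produce as many independent sums as the algorithm needs.

Try each of the at most $n^2+1$ possible values of $\theta$, lowering the bias to $\delta$ accordingly. With probability $2/3-o(1)$, one run returns $s$. Output the candidate that satisfies the most original samples. The displayed bounds ensure that this is $s$ whenever $s$ is a candidate.

**3. LWE.** A sample is $(a,b)$, where $a$ is uniform in $\mathbb Z_Q^n$ and $b=\langle a,s\rangle+e\bmod Q$. The error $e$ has density proportional to $\exp(-\pi e^2/\sigma^2)$. Let $q$ be the least power of two that is at least $\log^2n$, so that $q$ divides $Q$, and set $\delta=q^{-\lceil n/\log n\rceil}$. These parameters are admissible, and $1/\delta=2^{O(n\log\log n/\log n)}$.

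Put $u=a\bmod q$, and choose $v\in\mathbb Z_q$ with probability $\big(1+\cos(2\pi(b+v)/q)\big)/q$. Averaging over $e$ shows that $(u,v)$ has law
$$U_{s\bmod q}\big(e^{-\pi\sigma^2/q^2}\big).$$
The bias is at least $e^{-\pi n/\log^2n}\ge\delta$, so the algorithm recovers $s\bmod q$. Computing these probabilities to $\mathrm{poly}(n)$ bits makes the total rounding error negligible.

To recover the remaining bits, suppose $s_0=s\bmod2^i$ is known, where $2^iq\le Q$, and write $s=s_0+2^is'$. Then
$$\frac{b-\langle a,s_0\rangle}{2^i}=\langle a,s'\rangle+\frac{e}{2^i}\pmod{Q/2^i}.$$
The same procedure recovers $s'\bmod q$, and hence $s\bmod2^iq$. Take $i=0,1,\dots,\log(Q/q)$, amplifying each stage by majority vote. This recovers $s$ in time $\mathrm{poly}(1/\delta)$. ∎
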